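# A Complete Characterization of Shannon Equivalence for Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two discrete memoryless channels (DMCs) are Shannon equivalent when each can simulate the other by input and output processing with shared randomness. Zhang and Tepedelenlioğlu proved that, under three assumptions, equivalent DMCs differ only by permutations of symbols. This paper removes all three assumptions. Every DMC is shown to have a core, obtained by deleting inputs and then merging proportional outputs, and two DMCs are equivalent exactly when their cores agree up to permutations. The core is further shown to commute with sums and products of channels. Consequently, inequivalent DMCs remain inequivalent over every block length and alongside every auxiliary channel. Finally, deciding equivalence is proved to be NP-complete, and recognizing cores to be coNP-complete.

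## I. Introduction

Shannon [1] proposed to call one DMC better than another if the second can be produced from the first by random, possibly correlated, processing at the two terminals. This relation is called channel inclusion. It becomes a partial order only after DMCs that include each other are identified, so a basic question is which DMCs are identified.

The answer is known when only one terminal processes. Equivalence under output processing is Blackwell's equivalence of experiments [2], whose canonical form is found by merging proportional columns. Equivalence under input processing is determined by the extreme rows, as shown by Nasser [3, Proposition 2].

For two-sided processing, Zhang and Tepedelenlioğlu [4, Theorem 2] showed that equivalence reduces to permutation of symbols under three assumptions, recalled in Section II. These assumptions exclude every DMC with more inputs than outputs and every DMC with a nontrivial symmetry. Nasser [5] later characterized inclusion by the optimal payoffs of a family of games, which describes equivalence through infinitely many equalities. In the related setting of Bell boxes, Wolfe et al. [6, Lemma 34] showed that "sensitive" boxes of the same type are interconvertible only if they are related by a local symmetry. We are not aware of an earlier canonical form valid for all DMCs.

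In this paper we give such a form. We call it the core, by analogy with the core of a graph [7]. It classifies all DMCs up to equivalence, and it yields the theorem of [4], without its third assumption, as a special case. We then prove that the product of two cores is a core, although the terminals may process the two factors jointly. It follows that the cores are already determined by a much weaker hypothesis than equivalence, namely equivalence of $N$ uses of the two channels in the presence of an arbitrary auxiliary channel. We also determine the complexity of the problem.

Section II fixes notation and recalls the facts we use. Section III contains the characterization, and Section IV treats its computational side. Section V concludes. The proofs are in the appendices.

## II. Notations and Preliminaries

A DMC is a row-stochastic matrix $K$ with finite input set $X$ and finite output set $Y$. Its row for input $x$ is $K_x$, and $K_S$ is the submatrix with rows in $S\subseteq X$. The support of an input is the support of its row. Two inputs are *confusable* if their supports meet. A set of inputs is *connected* if it is connected under confusability, and a DMC is connected if $X$ is. The sum $K\oplus L$ is the block-diagonal matrix, the product $K\otimes L$ is the Kronecker product, and $I_k$ is the noiseless channel on $k$ symbols.

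**Definition 1** ([1]). $K_1$ *includes* $K_2$, written $K_2\subseteq K_1$, if
$$K_2=\sum_\alpha g_\alpha R_\alpha K_1T_\alpha \tag{1}$$
for a finite probability vector $g$ and stochastic matrices $R_\alpha,T_\alpha$. The DMCs are *equivalent*, written $K_1\equiv K_2$, if each includes the other. They are *isomorphic*, written $K_1\cong K_2$, if $K_2=RK_1T$ for permutation matrices $R,T$.

Every stochastic matrix is a convex combination of *pure* ones, whose entries are $0$ and $1$. We call (1) a *simulation* when all $g_\alpha>0$ and all $R_\alpha,T_\alpha$ are pure. These matrices then represent an encoding map $r_\alpha:X_2\to X_1$ and a decoding map $t_\alpha:Y_1\to Y_2$. A *self-simulation* is a simulation with $K_1=K_2$.

Inclusion is preserved by sums and products [1]. We write $\operatorname{red}(K)$ for the DMC obtained by deleting the zero columns of $K$ and adding together the columns in each proportionality class. It is equivalent to $K$.

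For a real matrix $b$, let
$$\operatorname{val}_b(K)=\max_{R,T}\langle b,RKT\rangle ,$$
where $R,T$ range over stochastic matrices of the appropriate sizes. This function is convex in $K$ and monotone under inclusion. The DMCs of a given size included in $K_1$ form a polytope. Hence, if $K_2\not\subseteq K_1$, a separating hyperplane gives a $b$ with $\operatorname{val}_b(K_2)>\operatorname{val}_b(K_1)$. This is the characterization of [5, Theorem 2].

We call an input distribution *optimal* if it achieves the capacity $C(K)$. Let $X^*$ be the set of inputs used by some optimal distribution. We use the following standard facts [8, Theorem 4.5.1 and its corollaries]. If $K$ has no zero column, then all optimal distributions induce the same output distribution $q$, and $q$ is strictly positive. Moreover, $D(K_x\|q)\le C(K)$ for all $x$, with equality on $X^*$. Put
$$f_x(y)=K_x(y)/q(y).$$
It follows that a nonnegative vector $p$ supported on $X^*$ is an optimal distribution if and only if
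$$\sum_x p(x)f_x=1. \tag{2}$$
The optimal distributions form a polytope, and one of them has support exactly $X^*$.

The result of [4, Theorem 2] is that $K_1\equiv K_2$ if and only if $K_1\cong K_2$, provided that both DMCs satisfy the following conditions.

- **AS1:** Every optimal distribution has full support.
- **AS2:** No column is zero, and no two columns are proportional.
- **AS3:** The equation $K=P_1KP_2D$, with $P_1,P_2$ permutation matrices and $D$ diagonal, holds only for identity matrices.

## III. Analytical Conditions for Channel Equivalence

### A. Equivalence Condition between Arbitrary DMCs

**Definition 2.** An $n\times m$ DMC is a *core* if no equivalent DMC has a smaller value of $n+m$.

**Definition 3.** A DMC $K$ is *rigid* if, in every self-simulation, all $R_\alpha,T_\alpha$ are permutation matrices and $R_\alpha KT_\alpha=K$.

A core has no zero or proportional columns, and none of its rows is a convex combination of the others. Rigidity plays the role that sensitivity plays in [6]. The point of the next theorem is that every equivalence class contains a rigid member.

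**Theorem 1.** *The following hold for all DMCs.*

1. *A DMC is a core if and only if it is rigid.*
2. *Every DMC $K$ is equivalent to a core $K^\circ$, which is unique up to isomorphism. Thus $K_1\equiv K_2$ if and only if $K_2^\circ=RK_1^\circ T$ for permutation matrices $R,T$.*
3. *$K^\circ\cong\operatorname{red}(K_S)$ for some set $S$ of inputs. In particular, $K^\circ$ has both the fewest inputs and the fewest outputs in its class.*

*Proof:* See Appendix A. ∎

The core cannot always be found by alternating the one-sided reductions of [2] and [3]. Consider
$$\begin{bmatrix}\frac12&\frac12&0\\0&0&1\\ \frac12&0&\frac12\end{bmatrix}
=\frac12\begin{bmatrix}1&0&0\\0&0&1\\1&0&0\end{bmatrix}
+\frac12\begin{bmatrix}0&1&0\\0&0&1\\0&0&1\end{bmatrix}.$$
This DMC is nonsingular, so neither reduction changes it. Each term on the right uses two outputs, so the DMC is included in $I_2$. Its first two rows have disjoint supports, so it also includes $I_2$. Its core is therefore $I_2$.

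For most DMCs, however, the core can be read off directly.

**Corollary 1.** *Suppose that $K$ has no zero column and that, for every optimal $p$, no two columns of $K_{\operatorname{supp}p}$ are proportional. Then $K^\circ$ is obtained by keeping one copy of each extreme point of the convex hull of the rows. In particular, this applies to every DMC of size at least $2\times2$ with no vanishing $2\times2$ minor. Also, every DMC satisfying AS1 and AS2 is a core.*

*Proof:* See Appendix A. ∎

Thus AS3 can simply be dropped from the theorem of [4].

### B. Equivalence Conditions for Sums and Products

**Theorem 2.** *For all DMCs $K$ and $L$,*
$$(K\oplus L)^\circ\cong K^\circ\oplus L^\circ,\qquad (K\otimes L)^\circ\cong K^\circ\otimes L^\circ .$$

*Proof:* See Appendix B. ∎

The difficulty with products is that the set $S$ in Theorem 1 need not be a product set. For example, let $K$ take two bits $(x_1,x_2)$ and output $(j,x_j)$ with $j$ uniform. Then $K\equiv I_2$, and the four inputs $((a,a),(b,a+b))$ with $a,b\in\mathbb F_2$ give the core $I_4$ of $K\otimes K$. The proof must show that joint choices of this kind never permit an additional reduction.

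We can now state the characterization in its strongest form.

**Theorem 3.** *For arbitrary DMCs $K_1$ and $K_2$, the following are equivalent.*

1. *$K_1\equiv K_2$.*
2. *$K_2^\circ=RK_1^\circ T$ for permutation matrices $R,T$.*
3. *There are an integer $N\ge1$ and DMCs $M,M'$ such that*
$$(K_1^{\otimes N}\otimes M)\oplus M'\ \equiv\ (K_2^{\otimes N}\otimes M)\oplus M'. \tag{3}$$

*Proof:* See Appendix C. ∎

In particular, each of $K_1^{\otimes N}\equiv K_2^{\otimes N}$, $K_1\otimes M\equiv K_2\otimes M$ and $K_1\oplus M\equiv K_2\oplus M$ implies $K_1\equiv K_2$. By the reverse Shannon theorem [9], DMCs of equal positive capacity simulate each other approximately at asymptotic rate one. Exact equivalence at any finite block length, in contrast, determines the entire core.

## IV. Computational Aspects of Channel Equivalence

In this section the entries of all DMCs are rational.

For DMCs with no vanishing $2\times2$ minor, Corollary 1 gives a polynomial-time test of equivalence. The two cores are found by linear programming. One then tries all images of two fixed rows. The columns are distinct on these two rows, so each trial leaves at most one column permutation to check.

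The next theorem shows that no efficient test covers all DMCs unless P = NP. It also shows that, unless P = NP, no efficiently checkable replacement for AS1–AS3 describes exactly the cores.

**Theorem 4.** *Deciding whether $K_1\equiv K_2$ is NP-complete, even if $K_2$ is noiseless. Deciding whether a DMC is a core is coNP-complete. Both statements hold with all entries in $\{0,\frac14,\frac13,1\}$.*

*Proof:* See Appendix D. ∎

The reduction is from graph 3-colorability, with averaging over relabelings of the colors. Coban, Shkel and Telatar [10] use the same device for a different property of channels, perfect representability.

## V. Conclusions

We have shown that the Shannon equivalence classes of DMCs correspond one-to-one to cores up to permutation of symbols, and that this correspondence respects sums and products. Equivalence therefore obeys cancellation laws for sums, products and powers. Equivalence is easy to decide for generic DMCs and NP-complete to decide in general.

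## Appendix A: Proof of Theorem 1 and Corollary 1

**Lemma 1.** *In any self-simulation of $K$, every term $R_\alpha KT_\alpha$ is equivalent to $K$.*

The proof adapts a martingale argument from the theory of bounded harmonic and bi-harmonic functions on groups [11], [12].

*Proof:* The linear maps $s_\alpha(M)=R_\alpha MT_\alpha$ generate a finite monoid. Let $P=\sum_\alpha g_\alpha s_\alpha$, and let $\Pi$ be a limit point of $\frac1k\sum_{j<k}P^j$. Then $\Pi$ is a convex combination of elements of the monoid, and
$$\Pi P=\Pi,\qquad PK=K,\qquad \Pi K=K.$$

Draw $\sigma_1,\sigma_2,\dots$ independently from the $s_\alpha$ with probabilities $g_\alpha$. Put $M_k=\Pi\sigma_1\cdots\sigma_kK$, so that $M_0=K$. Since $PK=K$, this is a bounded martingale. Hence the numbers $d_k=\mathbb E\|M_{k+1}-M_k\|^2$, taken in the Frobenius norm, have a finite sum.

Let $k\ge1$. Since $\Pi P=\Pi$, averaging $M_{k+1}-M_k$ over $\sigma_1$ gives
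$$\Pi\sigma_2\cdots\sigma_{k+1}K-\Pi\sigma_2\cdots\sigma_kK,$$
which has the law of $M_k-M_{k-1}$. Jensen's inequality gives $d_k\ge d_{k-1}$.

A summable nondecreasing nonnegative sequence is zero. So $d_0=0$, that is, $\Pi s_\alpha K=K$ for every $\alpha$. Hence $K\subseteq s_\alpha K\subseteq K$. ∎

*Proof of Theorem 1:* Let $K$ be a core, and consider a self-simulation. If $R_\alpha$ were not a permutation, then $R_\alpha KT_\alpha$ would use only a proper subset of the rows of $K$. If $T_\alpha$ were not a permutation, then $R_\alpha KT_\alpha$ would have a zero column. In either case Lemma 1 would give a smaller equivalent DMC. So all these matrices are permutations. The terms then have the same Frobenius norm as their average $K$, and strict convexity makes each of them equal to $K$. Thus cores are rigid.

Now let $W$ be rigid and $K\equiv W$. Take a simulation $K=\sum_\alpha g_\alpha\hat R_\alpha W\hat T_\alpha$, and let $(R,T)$ be one pair occurring in a simulation of $W$ by $K$. The composition of the two simulations is a self-simulation of $W$. So $R\hat R_\alpha$ and $\hat T_\alpha T$ are permutation matrices, and
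$$(R\hat R_\alpha)W(\hat T_\alpha T)=W\quad\text{for all }\alpha. \tag{4}$$
Averaging (4) gives $RKT=W$. By rank, $K$ has at least as many rows and as many columns as $W$. Hence $W$ is a core. If $K$ is also a core, then the sizes agree and $R,T$ are permutations. Cores exist by minimality, so statements 1 and 2 follow.

By (4), we may replace $\hat R_\alpha$ by $\hat R_\alpha(R\hat R_\alpha)^{-1}$ and $\hat T_\alpha$ by $(\hat T_\alpha T)^{-1}\hat T_\alpha$ without changing $\hat R_\alpha W\hat T_\alpha$. After this replacement,
$$R\hat R_\alpha=I,\qquad \hat T_\alpha T=I. \tag{5}$$
Let $S$ be the set of rows selected by $R$, let $t$ be the map represented by $T$, and put $\bar T=\sum_\alpha g_\alpha\hat T_\alpha$. Then $K_S=RK=W\bar T$. By (5), $\bar T(w,y)=0$ unless $w=t(y)$. Identifying the inputs of $W$ with $S$, we get
$$K_s(y)=W_s(t(y))\,\bar T(t(y),y),\qquad s\in S. \tag{6}$$
Since $W$ has no zero or proportional columns, $\operatorname{red}(K_S)\cong W$. ∎

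The remaining proofs use the following consequence. Its last part rests on the equality case in the convexity of mutual information, which is also the tool used in [4].

**Lemma 2.** *Let $K$ have no zero column. There are a set $S$ with $\operatorname{red}(K_S)\cong K^\circ$ and a self-simulation of $K$ with the following properties.*

- **(R1)** *$S$ contains the support of an optimal distribution. Each $r_\alpha$ maps into $S$ and fixes $S$ pointwise.*
- **(R2)** *$f_s\circ t_\alpha=f_s$ for all $s\in S$ and all $\alpha$.*
- **(R3)** *Every output is fixed by some $t_\alpha$.*
- **(R4)** *$\sum_\alpha g_\alpha\,qT_\alpha=q$.*
- **(R5)** *For all $x\in X^*$ and all $\alpha$, we have $r_\alpha(x)\in X^*$ and $f_x\circ t_\alpha=f_{r_\alpha(x)}$.*

*Proof:* In the preceding proof take $W=K^\circ$, and put $R_\alpha=\hat R_\alpha R$ and $T_\alpha=T\hat T_\alpha$. Since $C(K_S)=C(K)$, property (R1) follows from (5). Applying the simulation to an optimal distribution on $S$ gives (R4).

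That distribution has output $q>0$. So (6) shows that $\bar T(t(y),y)>0$ for every $y$, which is (R3). It also shows that $f_s(y)$ depends only on $t(y)$. Since $t\circ t_\alpha=t$, this gives (R2).

For (R5), let $p$ be optimal with support $X^*$. Convexity and data processing give
$$C(K)\le\sum_\alpha g_\alpha I(p,R_\alpha KT_\alpha)\le\sum_\alpha g_\alpha I(pR_\alpha,K)\le C(K).$$
So every $pR_\alpha$ is optimal, and $r_\alpha(X^*)\subseteq X^*$. By (2), both
$$\phi_{\alpha,y}(x)=p(x)f_{r_\alpha(x)}(y)\quad\text{and}\quad\psi_{\alpha,y}(x)=p(x)f_x(t_\alpha(y))$$
are probability vectors in $x$. The simulation identity gives
$$\sum_{\alpha,y}g_\alpha q(y)D(\phi_{\alpha,y}\|\psi_{\alpha,y})
=\sum_{\alpha,x}g_\alpha p(x)D(K_{r_\alpha(x)}\|q)-\sum_xp(x)D(K_x\|q)=0 .$$
Hence $\phi_{\alpha,y}=\psi_{\alpha,y}$ for all $\alpha$ and $y$. ∎

*Proof of Corollary 1:* Apply Lemma 2. By (R1), (R2) and the hypothesis, each $t_\alpha$ is the identity. So every row of $K$ is a convex combination of rows in $S$. The hypothesis also gives $\operatorname{red}(K_S)=K_S$. Thus $K_S$ is a core, and its rows are exactly the distinct extreme rows of $K$.

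If no $2\times2$ minor vanishes, then no column is zero and the capacity is positive. Every optimal distribution then uses at least two rows, so the hypothesis holds.

AS1 and AS2 also imply the hypothesis. Under AS1, no row is a convex combination of the others, since such a row could be deleted without loss of capacity. ∎

## Appendix B: Proof of Theorem 2

Sums and products preserve equivalence. It therefore suffices to prove that sums and products of cores are cores.

Let $K,L$ be cores, and apply Lemma 2 to $K\oplus L$. By (R1), every output lies in the support of some $s\in S$. By (R2), each $t_\alpha$ then preserves the two output blocks. Since the simulation is exact, each $r_\alpha$ preserves the two input blocks. We obtain self-simulations of $K$ and $L$, so $r_\alpha$ is a permutation by rigidity. Hence $S$ contains every input, and $(K\oplus L)^\circ\cong\operatorname{red}(K\oplus L)=K\oplus L$.

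Every core is a sum of connected DMCs, and each summand is a core by minimality. Products distribute over sums. So for the product statement we may assume that $K$ and $L$ are connected cores.

Use $X,Y,q,f_x,X^*$ for $K$, and $Z,Y',q',h_z,Z^*$ for the corresponding objects of $L$. For $K\otimes L$, products of optimal distributions are optimal, and the marginals of an optimal distribution are optimal. So the inputs used by optimal distributions form the set $X^*\times Z^*$, the optimal output distribution is $q\otimes q'$, and the normalized rows are
$$F_{(x,z)}(y,y')=f_x(y)h_z(y').$$
Apply Lemma 2 to $K\otimes L$. Write $t_\alpha=(t^1_\alpha,t^2_\alpha)$ and $S^*=S\cap(X^*\times Z^*)$.

Our goal is to show that $S=X\times Z$. Lemma 3 shows that $S^*$ is locally a product. Lemma 4 describes the simulation when the second input is held fixed, and Lemma 5 lets us turn it into a self-simulation of $K$. Throughout, we use that distinct inputs of a core have distinct rows.

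**Lemma 3.** *The connected components of $S^*$ are products $A_i\times B_i$ of connected sets. Let $Y_i$ and $Y_i'$ be the unions of the supports of the inputs in $A_i$ and $B_i$. The rectangles $Y_i\times Y_i'$, called tiles, partition $Y\times Y'$. On tile $i$,*
$$f_x(t^1_\alpha(y,y'))=f_x(y),\qquad h_z(t^2_\alpha(y,y'))=h_z(y')\qquad(x\in A_i,\ z\in B_i). \tag{7}$$

*Proof:* Take an optimal distribution with support $X^*\times Z^*$, and let $P$ be its image under some $r_\alpha$. By (R1), (R5) and (2), $P$ is optimal and has support $S^*$.

*Cells.* Partition the outputs into cells, putting two outputs in the same cell if all $F_s$ with $s\in S^*$ agree on them. By (R2), each $t_\alpha$ maps every cell into itself.

For every output $v$, the map $s\mapsto P(s)F_s(v)$ is a probability vector. By Gibbs' inequality, the cell of $v_0$ is the set of maximizers of
$$v\mapsto\sum_sP(s)F_s(v_0)\log F_s(v).$$
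This is a function of $y$ plus a function of $y'$, with values in $[-\infty,\infty)$ and a finite maximum. So every cell is a rectangle $I\times J$. Consequently:

$(*)$ If a cell $I\times J$ meets the support of $(x,z)\in S^*$, then $f_x$ is constant on $I$ and $h_z$ is constant on $J$.

*Corners.* Suppose that $(x_1,z_1),(x_2,z_2)\in S^*$ have a common output $(y_0,y_0')$ in their supports. We show that $u=(x_1,z_2)$ lies in $S^*$.

Fix $y$ with $f_{x_1}(y)>0$, and let $I\times J$ be the cell of $(y,y_0')$. By $(*)$, $f_{x_1}$ is constant on $I$, and $h_{z_1}$ is positive on $J$. We first prove that $h_{z_2}$ is constant on $J$.

By (R3), choose $\alpha$ such that $t_\alpha$ fixes $(y,y_0')$, and write $r_\alpha(u)=(x',z')\in S^*$. By (R5), $F_{(x',z')}(y,y_0')=F_u(y,y_0')>0$. So $h_{z'}$ is constant on $J$. For $y'\in J$, put $(w,w')=t_\alpha(y_0,y')$. Then
$$F_u(w,w')=F_{(x',z')}(y_0,y')=F_{(x',z')}(y_0,y_0')=F_u(t_\alpha(y_0,y_0'))=F_u(y_0,y_0').$$
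The last step uses $(*)$ for the cell of $(y_0,y_0')$.

The cell of $(y_0,y')$ contains $(w,w')$ and meets the support of $(x_1,z_1)$. So $f_{x_1}(w)=f_{x_1}(y_0)$, and hence $h_{z_2}(w')=h_{z_2}(y_0')>0$. The same cell contains $(y_0,w')$, which lies in the support of $(x_2,z_2)$. By $(*)$, $h_{z_2}(y')=h_{z_2}(w')=h_{z_2}(y_0')$, as required.

Thus $F_u$ is constant on the cell of $(y,y_0')$ whenever $f_{x_1}(y)>0$. Now let $\alpha$ be arbitrary, and again write $r_\alpha(u)=(x',z')$. By (R5), and by the symmetric argument,
$$\begin{aligned}
f_{x'}(y)h_{z'}(y_0')&=f_{x_1}(y)h_{z_2}(y_0')&&\text{whenever }f_{x_1}(y)>0,\\
f_{x'}(y_0)h_{z'}(y')&=f_{x_1}(y_0)h_{z_2}(y')&&\text{whenever }h_{z_2}(y')>0.
\end{aligned}$$
Summing these against $q$ and $q'$ gives $h_{z'}(y_0')\ge h_{z_2}(y_0')$ and $f_{x'}(y_0)\ge f_{x_1}(y_0)$. The case $y=y_0$ forces equality in both. So $K_{x'}$ agrees with $K_{x_1}$ on the support of $x_1$, which gives $x'=x_1$. Likewise $z'=z_2$. Hence $u\in S^*$.

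*Components.* For $(x,z)\in S^*$, let $B(x,z)$ be the connected component of $z$ in $\{\tilde z:(x,\tilde z)\in S^*\}$. Suppose that $(x,z)$ and $(\tilde x,\tilde z)$ in $S^*$ are confusable. The corner property gives $(\tilde x,z)\in S^*$. Applying it repeatedly along paths from $z$ gives $B(x,z)\subseteq B(\tilde x,\tilde z)$, and equality follows by symmetry.

So $B(x,z)$ is a fixed set $B_i$ on each component of $S^*$. That component is then $A_i\times B_i$, where $A_i$ is its first projection, which is connected. Different tiles are disjoint, and the tiles cover the outputs because $\sum_sP(s)F_s=1$.

Finally, let $(y,y')$ lie in tile $i$, with cell $I\times J$. Choose $\tilde z\in B_i$ with $h_{\tilde z}(y')>0$. For $x\in A_i$, the function $F_{(x,\tilde z)}$ is constant on $I\times\{y'\}$, so $f_x$ is constant on $I$. This gives the first identity in (7), and the second is symmetric. ∎

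From now on, $\omega$ denotes a pair $(\alpha,z)$ with $z\in Z^*$, and we write
$$r_\alpha(x,z)=(\delta_\omega(x),\ell_\omega(x)),\qquad x\in X.$$

**Lemma 4.** *The following hold for every $\omega=(\alpha,z)$.*

*(a) On tile $i$, the function $h_z\circ t_\alpha^2$ is either identically zero or equal to $h_\zeta(y')$ for one $\zeta\in B_i$. In the second case we say that tile $i$ is* on *for $\omega$, with* label *$\zeta_{\omega,i}=\zeta$. Similarly, for $x\in X^*$, the function $f_x\circ t^1_\alpha$ is either zero on tile $i$ or equal there to $f_\xi(y)$ for one $\xi\in A_i$. In the second case we put $\rho_{\alpha,i}(x)=\xi$, which defines a partial map.*

*(b) For $x\in X^*$, we have $r_\alpha(x,z)\in A_i\times B_i$ if and only if tile $i$ is on and $\rho_{\alpha,i}(x)$ is defined. In that case $r_\alpha(x,z)=(\rho_{\alpha,i}(x),\zeta_{\omega,i})$.*

*(c) For every $x\in X$, each tile meeting the support of $r_\alpha(x,z)$ is on and has label $\ell_\omega(x)$.*

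*Proof:* (a) Let $H$ be the restriction of $h_z\circ t^2_\alpha$ to tile $i$. For $x\in A_i$, (7) and (R5) give $f_x(y)H(y,y')=F_{r_\alpha(x,z)}(y,y')$ on this tile. The input $r_\alpha(x,z)$ lies in $S^*$, so its support lies in one tile. Hence $f_xH$ is either zero or equal to $F_{(x',z')}$ with $(x',z')\in A_i\times B_i$.

For $y\in Y_i$, put $\lambda(y)=\sum_{y'\in Y_i'}q'(y')H(y,y')$. Multiplication by $\lambda$ maps the finite set $\{f_x:x\in A_i\}\cup\{0\}$ into itself. So the powers of each $\lambda(y)$ take finitely many values, which forces $\lambda(y)\in\{0,1\}$. The $q$-mean of $\lambda f_x$ is $0$ or $1$, so $\lambda$ is constant on the support of $x$. Since $A_i$ is connected, $\lambda$ is constant on $Y_i$.

If $\lambda=0$, then $H=0$. If $\lambda=1$, then $x'=x$, and $H(y,\cdot)=h_{z'}$ for all $y$ in the support of $x$. By connectedness, $z'$ does not depend on $x$. The statement for $f_x$ is symmetric.

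(b) This follows from (a) and (R5). Note also that $\rho_{\alpha,i}$ is defined on all of $A_i$, by (7).

(c) Let $r_\alpha(x,z)=(x',z')\in S$, and let $U$ be its support, which is a rectangle. By (R2), $t_\alpha(U)\subseteq U$. Since the simulation is exact, $h_z\circ t_\alpha^2>0$ on $U$. So every tile meeting $U$ is on.

Take $v\in U$ in tile $i$, and take $y_0'$ in the support of $z'$. The point $(t^1_\alpha(v),y_0')$ lies in $U$, so it lies in a tile $j$ that is on. Choose $\xi\in A_j$ with $f_\xi(t^1_\alpha(v))>0$. By (R5), $F_{r_\alpha(\xi,z)}(v)>0$, so $r_\alpha(\xi,z)\in A_i\times B_i$. By (b), $r_\alpha(\xi,z)\in A_j\times B_j$. Hence $i=j$ and $y_0'\in Y_i'$.

So for each $y$ in the support of $x'$, all points of $U$ with first coordinate $y$ lie in one tile. Denote its label by $\zeta_\alpha(y)$.

Keep $(x,z)$ fixed and let $\alpha$ vary. The second simulated output has law $L_z$, so the expectation of $\log h_z$ at that output is $C(L)$. Computing this expectation from the simulation gives
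$$C(L)=\sum_{\alpha,y}g_\alpha K_{\delta_\omega(x)}(y)\Big[D(L_{\ell_\omega(x)}\|q')-D(L_{\ell_\omega(x)}\|L_{\zeta_\alpha(y)})\Big].$$
The first divergence is at most $C(L)$. So the second vanishes in every term of positive weight, and $\zeta_\alpha(y)=\ell_\omega(x)$. ∎

**Lemma 5.** *$K$ has an optimal distribution on whose support every $\ell_\omega$ is constant.*

*Proof:* For $x,\tilde x\in X^*$, write $x\sim\tilde x$ if
$$\ell_\omega(\delta_{\omega_k}\cdots\delta_{\omega_1}x)=\ell_\omega(\delta_{\omega_k}\cdots\delta_{\omega_1}\tilde x)$$
for all $k\ge0$ and all $\omega,\omega_1,\dots,\omega_k$. This is the usual equivalence of states of a finite automaton with output. It is preserved by every $\delta_\omega$. We shall find an optimal distribution supported on one class.

*Step 1: Successors.* Let $p$ be optimal for $K$. Let $p_{\alpha,i}$ be the image under $\rho_{\alpha,i}$ of the restriction of $p$ to the domain of that map. Composing (2) with $t_\alpha^1$ gives $\sum_\xi p_{\alpha,i}(\xi)f_\xi=1_{Y_i}$.

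For fixed $y'$, the sets $Y_i$ with $y'\in Y_i'$ partition $Y$. By (2),
$$p^{\alpha,y'}=\sum_{i:\,y'\in Y_i'}p_{\alpha,i}$$
is therefore optimal. We call these distributions the *successors* of $p$. By Lemma 4(b), whenever $h_\zeta(y')>0$,
$$\text{the image under }\delta_\omega\text{ of }p|_{\ell_\omega^{-1}(\zeta)}\text{ is entrywise at most }p^{\alpha,y'}. \tag{8}$$

Fix an optimal distribution $p'$ of $L$ with support $Z^*$. Composing $\sum_zp'(z)h_z=1$ with $t_\alpha^2$ gives
$$\sum_{z:\ i\text{ is on for }(\alpha,z)}p'(z)L_{\zeta_{(\alpha,z),i}}(y')=q'(y'),\qquad y'\in Y_i'. \tag{9}$$
In particular, for fixed $\alpha$ and $z$ drawn from $p'$, tile $i$ is on with probability $q'(Y_i')$.

Below, expectations over $\omega$ use the weights $g_\alpha p'(z)$, and expectations over successors use the weights $g_\alpha q'(y')$. All these weights are positive.

*Step 2: Clusters.* Put
$$G(x,\tilde x)=\sum_yq(y)f_x(y)f_{\tilde x}(y),\qquad \Phi(p)=\sum_{x,\tilde x}p(x)p(\tilde x)G(x,\tilde x)^2 .$$
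For $x,\tilde x\in X^*$, let $G_\omega(x,\tilde x)=G(\delta_\omega x,\delta_\omega\tilde x)$ if $r_\alpha(x,z)$ and $r_\alpha(\tilde x,z)$ lie in the same component of $S^*$. Otherwise let $G_\omega(x,\tilde x)=0$.

Apply (R4) to the function $f_x(y)f_{\tilde x}(y)h_z(y')$ and use Lemma 4. This gives $G(x,\tilde x)=\sum_\alpha g_\alpha G_{(\alpha,z)}(x,\tilde x)$. By Jensen's inequality and (9),
$$\Phi(p)\le\mathbb E_\omega\sum_{x,\tilde x}p(x)p(\tilde x)G_\omega(x,\tilde x)^2
=\sum_{\alpha,i}g_\alpha q'(Y_i')\Phi(p_{\alpha,i})=\mathbb E\,\Phi(p^{\alpha,y'}).$$
The last equality holds because the summands of $p^{\alpha,y'}$ have disjoint output sets.

Let $\mathcal P_1$ be the set of maximizers of $\Phi$ among the optimal distributions. For $p\in\mathcal P_1$, equality holds above. So all successors of $p$ lie in $\mathcal P_1$, and $G_\omega=G$ on pairs from $\operatorname{supp}p$. Two confusable inputs in $\operatorname{supp}p$ therefore have the same value of $\ell_\omega$, and by (8) they are mapped to confusable inputs in the support of a successor. By induction they are $\sim$-equivalent.

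For $p\in\mathcal P_1$ and a class $c$ meeting $\operatorname{supp}p$, let $V$ be the union of the supports of the inputs in $c\cap\operatorname{supp}p$. We call $V$ a *cluster* of $p$. By the preceding paragraph the clusters partition $Y$, so $\sum_{x\in c}p(x)f_x=1_V$.

The function $\ell_\omega$ has a single value $\zeta$ on $c$, which we call the label of $V$. Let $V^\omega$ be the union of the supports of the inputs $\delta_\omega(x)$ with $x\in c\cap\operatorname{supp}p$. The tiles that are on with label $\zeta$ have disjoint sets $Y_i$, since their sets $Y_i'$ all contain the support of $\zeta$. On each such tile, $\sum_{x\in c}p(x)f_{\delta_\omega(x)}(y)$ equals $1_V\circ t^1_\alpha$, which takes only the values $0$ and $1$. Hence
$$\sum_{x\in c}p(x)f_{\delta_\omega(x)}=1_{V^\omega},\qquad q(V^\omega)=p(c)=q(V). \tag{10}$$
By (8) and (10), distinct clusters with the same label have disjoint images. Moreover, whenever $h_\zeta(y')>0$, the set $V^\omega$ is contained in a single cluster $V'$ of $p^{\alpha,y'}$.

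*Step 3: Simulating unions of clusters.* For $U\subseteq Y$, let $K[U]$ be the DMC with output set $U$ formed by the rows of $K$ supported in $U$. Let $U$ be a union of clusters of $p\in\mathcal P_1$. Let $U_{\omega,\zeta}$ be the union of the sets $V^\omega$ over the clusters $V\subseteq U$ with label $\zeta$. We claim that, for every $z\in Z^*$ and every $b$,
$$\operatorname{val}_b(K[U])\le\sum_\alpha g_\alpha\operatorname{val}_b\Big(\bigoplus_\zeta K[U_{(\alpha,z),\zeta}]\Big), \tag{11}$$
where $\zeta$ runs over the labels that occur.

Let $x$ be supported in $U$, let $r_\alpha(x,z)=(x',\zeta)$, and let $v=(y,y')$ lie in the support of $(x',\zeta)$. Then $t^1_\alpha(v)\in U$, so $f_\xi(t_\alpha^1(v))>0$ for some $\xi\in\operatorname{supp}p$ supported in $U$. Also $h_z(t^2_\alpha(v))>0$. By (R5), $v$ lies in the support of $r_\alpha(\xi,z)$. Lemma 4(c) then gives $\ell_\omega(\xi)=\zeta$, so $y\in U_{\omega,\zeta}$. Thus $x'$ is an input of $K[U_{\omega,\zeta}]$.

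The sender can therefore transmit $x'$ through summand $\zeta$. The receiver observes $\zeta$ and $y$, draws $y'$ from $L_\zeta$, and outputs $t_\alpha^1(y,y')$. Averaged over $\alpha$, this produces $K[U]$. Convexity and monotonicity of $\operatorname{val}_b$ give (11).

*Step 4: Preserving each cluster.* For a real function $\theta$ of clusters, put $\Theta(p)=\sum_Vq(V)\theta(V)$, summed over the clusters of $p\in\mathcal P_1$. This takes finitely many values.

Draw $x$ from $p$ and, independently, $\omega=(\alpha,z)$. Then draw $y'$ from $L_{\ell_\omega(x)}$. By Lemma 4(b) and (9), the probability of obtaining $\alpha$, $y'$ and $\delta_\omega(x)=\xi$ is $g_\alpha q'(y')p^{\alpha,y'}(\xi)$. Let $V$ be the cluster of $p$ containing the support of $x$, and let $V'\supseteq V^\omega$ be as in Step 2. Then
$$\Theta(p)=\mathbb E\,\theta(V),\qquad \mathbb E\,\Theta(p^{\alpha,y'})=\mathbb E\,\theta(V'). \tag{12}$$

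First take $\theta(V)=q(V)$, and let $\mathcal P_2$ be the set of maximizers of $\Theta$ in $\mathcal P_1$. By (10), $q(V')\ge q(V)$. So (12) shows that $\mathcal P_2$ is closed under successors, and that $V'=V^\omega$ always holds for $p\in\mathcal P_2$.

Next choose a finite set $\mathcal B$ of matrices such that the values $\operatorname{val}_b$, $b\in\mathcal B$, distinguish any two inequivalent DMCs of the form $K[V]$. Take
$$\theta(V)=\sum_{b\in\mathcal B}\exp\operatorname{val}_b(K[V]).$$
By (11) with $U=V$, we have $\theta(V)\le\sum_\alpha g_\alpha\theta(V^{(\alpha,z)})$. Since $\exp$ is strictly increasing and strictly convex, equality forces $K[V^{(\alpha,z)}]\equiv K[V]$ for all $\alpha$.

Let $\mathcal P_3$ be the set of maximizers of this second $\Theta$ in $\mathcal P_2$. By (12), $\mathcal P_3$ is closed under successors, and
$$K[V^\omega]\equiv K[V] \tag{13}$$
for every $\omega$ and every cluster $V$ of a member of $\mathcal P_3$.

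*Step 5: Separating the clusters.* We claim that, for distinct clusters $V_1,\dots,V_k$ of any $p\in\mathcal P_3$,
$$K[V_1\cup\dots\cup V_k]\subseteq K[V_1]\oplus\dots\oplus K[V_k]. \tag{14}$$
Suppose not, and take a counterexample with $k$ minimal. Then $k\ge2$. Let $M$ be its right-hand side, and choose $b$ for which the left-hand side has value greater than $\operatorname{val}_b(M)$.

Call a $k$-tuple of distinct clusters of a member of $\mathcal P_3$ *admissible* if $\bigoplus_jK[V_j]\equiv M$. Let $\mu>\operatorname{val}_b(M)$ be the largest value of $\operatorname{val}_b(K[\bigcup_jV_j])$ over admissible tuples. Apply (11) to a tuple attaining $\mu$. There are two cases for $\omega$.

- The labels of the $V_j$ are not all equal. Then each $U_{\omega,\zeta}$ is a union of fewer than $k$ distinct clusters of a successor. By the minimality of $k$ and (13), the direct sum in (11) is included in $M$. Its value is less than $\mu$.
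- The labels are all equal. Then $(V_1^\omega,\dots,V_k^\omega)$ is admissible, and its value is at most $\mu$.

By (11), the second case occurs for every $\omega$, and the new tuple again attains $\mu$. Choose $x_1,x_2\in\operatorname{supp}p$ supported in $V_1,V_2$, where $p$ is the distribution to which the tuple belongs. Iterating the preceding conclusion shows that $x_1\sim x_2$. This contradicts $V_1\ne V_2$, and (14) follows.

Apply (14) to all the clusters of some $p\in\mathcal P_3$. It shows that $K$ is equivalent to its submatrix formed by the rows that are supported in a single cluster. Since $K$ is a core, every row is of this kind. Since $K$ is connected, there is only one cluster. So $\operatorname{supp}p$ lies in one $\sim$-class. ∎

*Completion of the proof of Theorem 2:* Let $p$ be given by Lemma 5. Fix $i$ and $z\in B_i$, and let $\omega=(\alpha,z)$ for any $\alpha$. By (7), tile $i$ is on with label $z$.

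Every $p_{\alpha,j}$ is nonzero. By Lemma 4(b), the label of every tile that is on is therefore a value of $\ell_\omega$ on $\operatorname{supp}p$. So all these labels equal $z$, and Lemma 4(c) gives $\ell_\omega(x)=z$ for every $x\in X$.

Consequently, $K$ simulates itself with the encoders $\delta_{(\alpha,z)}$. The receiver draws $y'$ from $L_z$ and outputs $t_\alpha^1(y,y')$. By rigidity these encoders are permutations, so $X\times\{z\}\subseteq S$. Exchanging the roles of $K$ and $L$, we conclude that
$$X\times B_i\subseteq S\quad\text{and}\quad A_i\times Z\subseteq S\qquad\text{for all }i.$$

Given an output $v=(y,y')$, choose $z\in\bigcup_iB_i$ with $h_z(y')>0$. By (R2),
$$f_x(t^1_\alpha(v))\,h_z(t_\alpha^2(v))=f_x(y)h_z(y')\qquad\text{for all }x\in X.$$
So the columns $y$ and $t^1_\alpha(v)$ of $K$ are proportional, which gives $t_\alpha^1(v)=y$. Similarly $t_\alpha^2(v)=y'$.

Every $t_\alpha$ is thus the identity, and the row of $(x,z)$ is the average of the rows of the inputs $r_\alpha(x,z)$. Take the two marginals of this identity. No row of a core is a convex combination of the others, so $r_\alpha(x,z)=(x,z)$. Hence $S=X\times Z$.

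Finally, $K\otimes L$ has no zero or proportional columns, because its factors have none. Therefore $(K\otimes L)^\circ\cong\operatorname{red}(K\otimes L)=K\otimes L$. ∎

## Appendix C: Proof of Theorem 3

Statements 1 and 2 are equivalent by Theorem 1, and statement 1 implies statement 3. Assume (3), and put $W_j=K_j^\circ$. By Theorems 1 and 2,
$$(W_1^{\otimes N}\otimes M^\circ)\oplus M'^{\circ}\ \cong\ (W_2^{\otimes N}\otimes M^\circ)\oplus M'^{\circ}. \tag{15}$$
Counting rows and columns shows that $W_1$ and $W_2$ have the same size $n\times m$. We finish with the homomorphism-counting method of Lovász [13].

View a $k\times l$ matrix $E$ of nonnegative integers as a bipartite multigraph. With $0^0=1$, define
$$\hom_E(K)=\sum_{x_1,\dots,x_k\in X}\ \sum_{y_1,\dots,y_l\in Y}\ \prod_{i,j}K_{x_i}(y_j)^{E_{ij}} .$$
This number is positive, invariant under isomorphism, and multiplicative under $\otimes$. For connected $E$ it is additive under $\oplus$. So (15) gives $\hom_E(W_1)=\hom_E(W_2)$ for connected $E$. The same holds for all $E$, since $\hom_E$ is the product of its values on the components of $E$.

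Let $\operatorname{inj}_E$ be the same sum restricted to distinct $x_i$ and distinct $y_j$. Grouping terms by their coincidences writes $\hom_E$ as $\operatorname{inj}_E$ plus a sum of terms $\operatorname{inj}_{E'}$, where each $E'$ has fewer vertices than $E$. By induction, $\operatorname{inj}_E(W_1)=\operatorname{inj}_E(W_2)$ for all $E$.

Taking $E$ of size $n\times m$ and using linearity, we obtain
$$\sum_{R,T}\varphi(RW_1T)=\sum_{R,T}\varphi(RW_2T)$$
for every polynomial $\varphi$ in the entries, where $R,T$ range over permutation matrices. If $W_1\not\cong W_2$, the two orbits are disjoint finite sets. Some polynomial then equals $0$ on one and $1$ on the other, which is a contradiction. Hence $W_1\cong W_2$. ∎

## Appendix D: Proof of Theorem 4

*Membership.* As observed in [4, Theorem 5], Carathéodory's theorem shows that an included DMC of size $n\times m$ needs at most $n(m-1)+1$ pairs in (1). The pairs can be taken pure. Given the pairs, the existence of weights is checked by linear programming. So inclusion and equivalence are in NP.

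By the proof of Theorem 1, $K$ fails to be a core exactly when $K\subseteq RKT$ for some pure $R,T$ such that $RKT$ has fewer symbols in total. This condition is also in NP.

*Hardness.* Deciding 3-colorability is NP-complete [14]. It remains so for connected graphs with at least one edge, since joining components by bridges does not affect 3-colorability. Let $\Gamma$ be such a graph, with vertex set $\mathcal V$ of size $k$. Define a DMC $K_\Gamma$ with outputs $\mathcal V\times\{1,2,3\}$ and the following inputs.

- For each vertex $u$, an input $u$ whose output is uniform on the block $\{u\}\times\{1,2,3\}$.
- For each edge $uv$ and color $c$, an input $(uv,c)$ whose output is uniform on $\{u,v\}\times(\{1,2,3\}\setminus\{c\})$.

We show that $K_\Gamma\equiv I_k$ if $\Gamma$ is 3-colorable, and that $K_\Gamma$ is a core otherwise. Since $K_\Gamma$ is larger than $I_k$, this proves both hardness statements.

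Suppose that $\Gamma$ is 3-colorable. The vertex inputs show that $I_k\subseteq K_\Gamma$. For the reverse inclusion, let the terminals share a proper coloring $\chi$ whose colors have been permuted uniformly at random. The sender transmits a vertex noiselessly. On input $u$ it sends $u$. On input $(uv,c)$ it sends an endpoint chosen uniformly among those whose color differs from $c$. On receiving $w$, the receiver outputs $(w,\chi(w))$. For each edge, $(\chi(u),\chi(v))$ is uniform on the ordered pairs of distinct colors. By symmetry, every input has the required output law.

Conversely, suppose that $K_\Gamma$ is not a core, and apply Lemma 2. No two columns of $K_\Gamma$ are proportional, so $S$ omits some input.

Relative to the uniform output distribution, vertex rows have divergence $\log k$ and edge rows have divergence $\log(3k/4)$. So the uniform distribution on $\mathcal V$ is the only optimal distribution. By (R1), $\mathcal V\subseteq S$. By (R2), every $t_\alpha$ preserves each block.

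Suppose that $(uv,c)\in S$. By (R2), each $t_\alpha$ fixes $(u,c)$ and maps no other output to it. Let $uw$ be an edge. The input $r_\alpha(uw,c)$ must be supported in the blocks of $u$ and $w$, and its support must avoid $(u,c)$. So it is $w$ or $(uw,c)$. It cannot be $w$ for every $\alpha$, and hence $(uw,c)\in S$. Since $\Gamma$ is connected, each color is either *kept*, with all of its edge inputs in $S$, or *dropped*, with none of them in $S$.

Some color $c'$ is dropped. Suppose that another color $c$ is kept, and let $c''$ be the third color. The decoders preserve the event that the output has color $c$. This event has probability $\frac12$ under $(uv,c')$ and $(uv,c'')$, probability $\frac13$ under a vertex input, and probability $0$ under $(uv,c)$. Hence $r_\alpha(uv,c')=(uv,c'')$ for every $\alpha$, so $c''$ is kept as well. With two colors kept, every $t_\alpha$ is the identity. The rows $(uv,c')$ and $(uv,c'')$ would then be equal, which is false. Therefore $S=\mathcal V$.

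Fix $\alpha$, and let $\chi(u)$ be the color of $t_\alpha(u,1)$. For each edge $uv$ and each color $c$, the input $r_\alpha(uv,c)$ is an endpoint $w$ of the edge. The output $t_\alpha(w,1)$ lies in the support of $(uv,c)$, so $\chi(w)\ne c$. Thus no edge has both endpoints of the same color, and $\Gamma$ is 3-colorable. ∎
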